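# An Approximation Scheme for the Mean Average Precision Loss with Applications to Calibrated Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean average precision (MAP) loss has a convex calibrated surrogate of quadratic dimension, but converting the surrogate's output into an optimal ranking is NP-hard. The efficient conversion proposed with that surrogate is guaranteed to work only under a noise condition. We show that no condition on the distribution is needed to come arbitrarily close to the optimum. For $r$ documents, a deterministic algorithm running in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(r)$ finds a ranking whose expected MAP loss is at most $1+\epsilon$ times the Bayes risk, however small that risk is. The algorithm also works from estimated moments. We use it to obtain efficient prediction mappings, with regret bounds valid for all distributions, for the least-squares surrogate, for a surrogate with linear regret transfer, and for graded average precision. A polynomial dependence on $1/\epsilon$ is impossible unless P = NP.

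## 1 Introduction

Mean average precision is among the most widely used performance measures in subset ranking, and it has resisted attempts to optimize it both consistently and efficiently. No convex score-based surrogate is calibrated for it [2], and sorting by expected utilities can be suboptimal [4]. Any convex calibrated surrogate needs dimension $\Omega(r^2)$, where $r$ is the number of documents per query [3].

Ramaswamy, Agarwal and Tewari [1] constructed a calibrated least-squares surrogate of dimension $r(r+1)/2$. Its prediction mapping solves a quadratic assignment problem, which they conjectured to be NP-hard. They therefore proposed a sorting-based mapping and proved it calibrated over a restricted set of distributions, $\mathcal P_{\mathrm{reinforce}}$. Luo, Nie and Ma [5] recently proved the conjecture. Regret bounds for least-squares surrogates [6, 7] presuppose the exact mapping. This leaves the question of how well one can predict in polynomial time when nothing is known about the distribution.

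In this paper, we show that one can come within a factor $1+\epsilon$ of the Bayes risk, in time polynomial in $r$ with an exponent independent of $\epsilon$. The error is relative to the loss $1-\mathrm{AP}$. The guarantee therefore implies an additive one, and it remains informative when the Bayes risk is tiny. To our knowledge, this is the first multiplicative approximation scheme for the MAP loss.

The closest algorithmic results are the additive scheme for dense quadratic assignment [8] and the multiplicative schemes for tournament feedback arc set [9] and top-list aggregation [10]. The latter two concern pairwise costs that do not depend on position. In MAP, a pair is discounted by its later position, and all $\log r$ scales of positions can matter at once. The polynomial-time guarantee of [5] concerns a different regime, with a bounded number of relevant documents and few samples.

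Our proof writes the loss as a sum of concave functions of the top-$k$ sets, and runs a local search that re-optimizes a bounded range of scales at a time. The main step shows that the change from any ranking to a near-optimal one splits into such local changes, which barely interact. We borrow several standard tools:

- linear majorization of a concave objective [12];
- exhaustive sampling [11] with pairwise independent samples [21];
- the shifting technique [13];
- the analysis of local search by splitting an optimal solution into local exchanges [14].

**Paper outline.** Section 2 fixes notation. Section 3 gives the approximation scheme. Sections 4–6 apply it to surrogate losses, and Section 7 shows that its dependence on $\epsilon$ cannot be made polynomial. Three lemmas from Section 3 are proved in the appendix.

## 2 Preliminaries and Background

**Setup.** Labels are relevance vectors in $\mathcal Y=\{0,1\}^r\setminus\{\mathbf 0\}$, with $r\ge2$. We write $|\mathbf y|=\sum_i y_i$ and $\mathcal Y_m=\{\mathbf y\in\mathcal Y:|\mathbf y|=m\}$. A ranking is a permutation $\sigma\in S_r$ that places document $i$ at position $\sigma(i)$. The MAP loss is

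$$\ell(\mathbf y,\sigma)=1-\boldsymbol\alpha_{\mathbf y}^\top\boldsymbol\beta_\sigma,\qquad 
\boldsymbol\alpha_{\mathbf y}=\Big(\frac{y_iy_j}{|\mathbf y|}\Big)_{i\ge j},\qquad
\boldsymbol\beta_\sigma=\Big(\frac1{\max(\sigma(i),\sigma(j))}\Big)_{i\ge j}.$$

Note that $\|\boldsymbol\beta_\sigma\|^2=H_r:=\sum_{k\le r}1/k$.

For a distribution $\mathbf p$ on $\mathcal Y$, let $R_{\mathbf p}(\sigma)=\mathbf E_{Y\sim\mathbf p}[\ell(Y,\sigma)]$ and $R^*_{\mathbf p}=\min_\sigma R_{\mathbf p}(\sigma)$. For a distribution $D$ on $\mathcal X\times\mathcal Y$, let $\mathrm{er}^\ell_D[h]$ be the expected loss of a model $h$, and let $\mathrm{er}_D^{\ell,*}$ be its infimum over measurable models. For a surrogate $\psi$, let $\mathrm{reg}^\psi_D[\mathbf f]=\mathrm{er}^\psi_D[\mathbf f]-\mathrm{er}_D^{\psi,*}$.

**Definition 1** (Calibration). *A pair $(\psi,\mathrm{pred})$ is* calibrated over $\mathcal P$ *if, for each $\mathbf p\in\mathcal P$, the expected surrogate loss is bounded away from its infimum on the set $\{\mathbf u:R_{\mathbf p}(\mathrm{pred}(\mathbf u))>R^*_{\mathbf p}\}$.*

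**Theorem 2** ([1]). *The surrogate $\psi^*(\mathbf y,\mathbf u)=\|\mathbf u-\boldsymbol\alpha_{\mathbf y}\|^2$, with $\mathrm{pred}^*(\mathbf u)\in\operatorname{argmax}_\sigma\mathbf u^\top\boldsymbol\beta_\sigma$, is calibrated over all distributions.*

**Moment systems.** A learned vector $\mathbf u$ need not be the mean of $\boldsymbol\alpha_Y$ under any distribution. We therefore work with a tractable relaxation of the set of distributions, in the style of [15].

**Definition 3** (Moment system). *A* moment system *$E=(E_1,\dots,E_r)$ consists of linear functionals on polynomials in $\mathbf y$ of degree at most two, such that $\sum_mE_m[1]=1$ and, for every $m$:*

- *(M1) $E_m[fg]\ge0$ for all affine $f,g$ that are nonnegative on $\mathcal Y_m$;*
- *(M2) $E_m[f^2]\ge0$ for all affine $f$;*
- *(M3) $E_m[y_i^2]=E_m[y_i]$ for all $i$.*

*Its* mean vector *has entries $u_{ij}(E)=\sum_mE_m[y_iy_j]/m$. The* cost *of a ranking is $C(\sigma)=1-\mathbf u(E)^\top\boldsymbol\beta_\sigma$, and $C^*=\min_\sigma C(\sigma)$.*

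Every distribution $\mathbf p$ gives a moment system $E_m[f]=\mathbf E_{\mathbf p}[f(Y)\mathbf 1(|Y|=m)]$, for which $C=R_{\mathbf p}$.

By (M1), $E_m$ is monotone on affine functions, and affine factors that agree on $\mathcal Y_m$ are interchangeable inside $E_m$. Also, for affine $f,g,f',g'$,

$$|f|\le f'\ \text{ and }\ |g|\le g'\ \text{ on }\mathcal Y_m\quad\Longrightarrow\quad E_m[fg]\le E_m[f'g'],\tag{1}$$

because $2(f'g'-fg)=(f'-f)(g'+g)+(f'+f)(g'-g)$.

## 3 An Approximation Scheme for the MAP Loss

Our main result is the following.

**Theorem 4.** *There is a deterministic algorithm that, given a rational moment system and $\epsilon\in(0,1]$, returns a ranking $\sigma$ with*

$$C(\sigma)\le(1+\epsilon)\,C^*.$$

*Its running time is $2^{O(\epsilon^{-10})}$ times a fixed polynomial in the input length. In particular, given any distribution $\mathbf p$ as a list of labels with rational probabilities, it returns $\sigma$ with $R_{\mathbf p}(\sigma)\le(1+\epsilon)R^*_{\mathbf p}$.*

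Throughout, $O(\cdot)$ hides absolute constants only. Unless stated otherwise, sums over $m$ and $k$ range over $[r]$.

### 3.1 The Loss as a Concave Function of Misses

Let $T_k^\sigma=\{i:\sigma(i)\le k\}$. For each pair $(m,k)$, define

$$\mu=\min(m,k),\qquad q_{mk}=\frac1{2mk(k+1)},\qquad w_{mk}=\mu\,q_{mk},\qquad e_k^\sigma=\mu-\sum_{i\in T_k^\sigma}y_i .$$

We suppress the dependence of $e_k^\sigma$ on $m$, and set $e_k^\sigma=0$ for $k>r$. On $\mathcal Y_m$ we have $0\le e_k^\sigma\le\mu$. For $k\le m$, the function $e^\sigma_k$ counts the irrelevant documents in the top $k$. For $k\ge m$, it counts the relevant documents outside the top $k$.

**Lemma 5.** *Let $L(\sigma)=\sum_{m,k}w_{mk}E_m[e_k^\sigma]$. Then*

$$C(\sigma)=\sum_{m,k}q_{mk}\,E_m\big[e_k^\sigma(2\mu+1-e_k^\sigma)\big]\qquad\text{and}\qquad L(\sigma)\le C(\sigma)\le2L(\sigma).$$

*Proof.* Let $t_k=\sum_{i\in T_k^\sigma}y_i$. From $1/a=\sum_{k=a}^\infty\frac1{k(k+1)}$ and (M3),

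$$\mathbf u(E)^\top\boldsymbol\beta_\sigma=\sum_m\sum_{k=1}^\infty q_{mk}E_m[t_k(t_k+1)].$$

A perfectly ranked label has average precision one, so $\sum_{k=1}^\infty q_{mk}\,\mu(\mu+1)=1$ for each $m$. Subtracting gives the identity, since the terms with $k>r$ vanish.

Write $e=e_k^\sigma$. The lower bound follows from $E_m[e(\mu+1-e)]\ge0$. On $\mathcal Y_m$, the function $e$ is a sum of terms of the form $y_i$ or $1-y_i$. Hence $E_m[e^2]\ge E_m[e]$ by (M1) and (M3), which gives the upper bound. $\square$

Minimizing $L$ is a linear assignment problem, so Lemma 5 already gives a 2-approximation.

Now fix a *current* ranking $\sigma$. For another ranking $\rho$, let $D_k^\rho=e_k^\rho-e_k^\sigma$, and let $X_k^\rho=T_k^\sigma\,\triangle\,T_k^\rho$ be the set of documents that *cross* level $k$. Put $\xi_i=1$ if $i\in T_k^\sigma$ and $\xi_i=-1$ otherwise. Put $\phi_{ik}=y_i-\mathbf 1(m>k)$. On $\mathcal Y_m$, its absolute value $\bar\phi_{ik}$ is the affine function $y_i$ if $m\le k$, and $1-y_i$ if $m>k$. On $\mathcal Y_m$ we have

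$$D_k^\rho=\sum_{i\in X_k^\rho}\xi_i\phi_{ik},\qquad\qquad\sum_{i\in X_k^\rho}\bar\phi_{ik}\le e_k^\sigma+e_k^\rho.\tag{2}$$

The equality holds because the signs sum to zero over $X_k^\rho$. The inequality holds because each crossing document lies inside one top set and outside the other.

Expanding the identity of Lemma 5 around $\sigma$ gives

$$C(\rho)=C(\sigma)+\Lambda(\rho)-\sum_{m,k}q_{mk}E_m[(D_k^\rho)^2],\qquad\Lambda(\rho)=\sum_{m,k}q_{mk}E_m[(2\mu+1-2e_k^\sigma)D_k^\rho].\tag{3}$$

For any family $G=(G_{mk})$ of affine functions of $\mathbf y$, define

$$\begin{aligned}U_G(\rho)&=C(\rho)+\sum_{m,k}q_{mk}E_m[(D_k^\rho-G_{mk})^2]\\&=C(\sigma)+\Lambda(\rho)+\sum_{m,k}q_{mk}E_m[G_{mk}^2-2G_{mk}D_k^\rho].\end{aligned}\tag{4}$$

The first line and (M2) give $U_G\ge C$. The second line is affine in the permutation matrix of $\rho$, so $U_G$ can be minimized by linear assignment. The algorithm tries a short list of families $G$.

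### 3.2 The Algorithm

Let $\delta=\Theta(\epsilon)$ be such that $1/\delta$ is an integer and $\delta\le1/10$. Its value is fixed in Section 3.3. Put $K=2^{1/\delta}$. Call $(m,k)$ *near* if $\delta k\le m\le Kk$, and *far* otherwise.

**Blocks and windows.** Split $[r]$ into consecutive *blocks*, starting from 1. The block starting at $b$ has length $\lceil\delta^3b\rceil$, except that the last block is truncated at $r$. For a block $B$, we write $b$ for its first element and $\bar b$ for its last. Thus $\bar b-b<\delta^3b$. A *window* is a union of at most $\delta^{-6}$ consecutive blocks.

**Pools.** For a block $B$, let $M_B=\{m\in[r]:\delta b\le m\le2Kb\}$, and give document $i$ the score $\sum_{m\in M_B}E_m[y_i]/m$. The *pool* $Q_B$ consists of the first $4Kb$ documents of $\sigma$ and the $Kb$ highest-scoring remaining documents. If $r\le 5Kb$, it consists of all documents.

**Samples.** Fix a prime $\nu\in[r,2r]$. A *seed* is a pair $(a_0,a_1)\in\mathbb Z_\nu^2$. It defines for each block the sample

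$$\Omega_B=\{i\in[r]:\big((a_0+a_1i)\bmod\nu\big)<\pi_B\nu\},\qquad\pi_B=\min\Big(1,\ \frac1\nu\Big\lceil\frac{\nu}{\delta^2b}\Big\rceil\Big).$$

For a uniformly random seed, the events $i\in\Omega_B$ are pairwise independent and have probability $\pi_B$. Moreover,

$$\pi_B\le\frac2{\delta^2b},\qquad\frac{1-\pi_B}{\pi_B}\le\delta^2b.\tag{5}$$

**Guesses.** A *guess* for $B$ consists of a set $J\subseteq\Omega_B\cap Q_B$ with $|J|\le4\delta^{-3}$, signs $\zeta_i\in\{\pm1\}$ for $i\in J$, and an integer $z$ with $|z|\le4\delta^{-3}$. If $|\Omega_B\cap Q_B|>10K\delta^{-3}$, only the *empty guess* $J=\emptyset$, $z=0$ is allowed. For $k\in B$, a guess defines

$$G_{mk}=\frac1{\pi_B}\Big(\sum_{i\in J}\zeta_iy_i-z\,\mathbf 1(m>k)\Big)\ \text{ if }(m,k)\text{ is near},\qquad G_{mk}=0\ \text{ otherwise}.$$

---

**Algorithm 1** (**Input:** moment system $E$, accuracy $\epsilon$; **Output:** ranking $\sigma$)

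Let $\sigma$ minimize $L$. Repeat the following $\lceil3r/\epsilon\rceil$ times.

1. For every seed, every window $W$, and every choice of one guess per block of $W$, form $G$, with $G_{mk}=0$ for $k\notin W$. Compute a minimizer of $U_G$.
2. Replace $\sigma$ by the ranking of least cost among these minimizers and $\sigma$ itself.

---

### 3.3 Analysis

The analysis rests on three lemmas, proved in the appendix. The first says that the quadratic part of the loss matters only at levels $k$ comparable to the number of relevant documents.

**Lemma 6.** *For every ranking $\rho$,*

$$\text{(a)}\ \ \sum_m\frac{E_m[e_{2m}^\rho]}m\le4L(\rho),\qquad\qquad\text{(b)}\ \ \sum_{(m,k)\ \mathrm{far}}q_{mk}E_m[(e_k^\rho)^2]\le6\delta L(\rho).$$

The second splits a near-optimal change into one change per window.

**Lemma 7.** *For every current ranking $\sigma$, there exist a ranking $\tau$ with $C(\tau)\le C^*+24\delta C(\sigma)$, a partition of $[r]$ into windows, and a ranking $\rho_W$ for each window $W$ of the partition, with the following properties.*

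*(a) For every $k$, the set $X_k^\tau$ is the disjoint union of the sets $X_k^{\rho_W}$.*

*(b) Write $D_k=D_k^{\rho_W}$, where $W$ is the window containing $k$. Then*

$$\sum_{(m,k)\ \mathrm{near}}q_{mk}E_m[(D_k^\tau)^2-D_k^2]\le O(\delta)\,C(\sigma).$$

The third says that the guesses describe these changes accurately.

**Lemma 8.** *In the setting of Lemma 7, there exist a seed and a guess for each block such that*

$$\sum_{(m,k)\ \mathrm{near}}q_{mk}E_m[(D_k-G_{mk})^2]\le O(\delta)\,C(\sigma).$$

*Proof of Theorem 4.* Fix an iteration with current ranking $\sigma$, and take the objects given by Lemmas 7 and 8. Let $G^W$ agree with $G$ on the levels in $W$ and vanish elsewhere. The algorithm tries each $G^W$.

By Lemma 7(a) and (2), $D_k^\tau=\sum_WD_k^{\rho_W}$. Hence $\Lambda(\tau)=\sum_W\Lambda(\rho_W)$. Equations (3) and (4) now give

$$\sum_W\big(U_{G^W}(\rho_W)-C(\sigma)\big)=C(\tau)-C(\sigma)+\sum_{m,k}q_{mk}E_m\big[(D_k^\tau)^2-D_k^2+(D_k-G_{mk})^2\big].$$

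The near terms of the last sum total at most $O(\delta)C(\sigma)$, by Lemmas 7(b) and 8. For a far pair, $G_{mk}=0$, so the bracket equals $(D_k^\tau)^2$. By (M1),

$$E_m[(D_k^\tau)^2]\le E_m[(e_k^\tau)^2]+E_m[(e_k^\sigma)^2].$$

By Lemmas 6(b) and 5, the far terms therefore total at most $6\delta(C(\tau)+C(\sigma))=O(\delta)C(\sigma)$. Consequently, for an absolute constant $c_0$,

$$\sum_W\big(U_{G^W}(\rho_W)-C(\sigma)\big)\le C^*-C(\sigma)+c_0\delta\,C(\sigma).$$

Set $1/\delta=\max(10,\lceil4c_0/\epsilon\rceil)$. If $C(\sigma)>(1+\epsilon)C^*$, the right side is at most $-\epsilon C(\sigma)/4$. There are at most $r$ windows in the partition, so one of them has

$$U_{G^W}(\rho_W)\le\Big(1-\frac\epsilon{4r}\Big)C(\sigma).$$

Since $C\le U_{G^W}$, the minimizer of $U_{G^W}$ has cost at most this value.

The initial cost is at most $2C^*$, and the cost never increases. If the final cost exceeded $(1+\epsilon)C^*$, every iteration would have achieved the decrease above. The final cost would then be at most $2e^{-3/4}C^*\le C^*$, a contradiction.

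Each block has at most $(8\delta^{-3}+1)(20K\delta^{-3}+1)^{4\delta^{-3}}=2^{O(\delta^{-4})}$ guesses, so each window has $2^{O(\delta^{-10})}$ combinations. There are at most $4r^2$ seeds and $r^2$ windows. Each combination requires one assignment problem with rational costs of polynomial length. $\square$

## 4 Efficient Prediction from the Least-Squares Surrogate

We now give an efficient replacement for the mapping $\mathrm{pred}^*$ of Theorem 2. Fix $\epsilon\in(0,1]$ and a numerical tolerance $\eta>0$. On input $\mathbf u$, the mapping $\mathrm{pred}_{\epsilon,\eta}$ finds a rational moment system $E$ that minimizes $\|\mathbf u(E)-\mathbf u\|$ to within $\eta/(3\sqrt{H_r})$. It then runs Algorithm 1 on $E$. The first step takes time polynomial in the input length and $\log(1/\eta)$, as explained at the end of the appendix.

**Theorem 9.** *For every distribution $D$ and every measurable $\mathbf f:\mathcal X\to\mathbb R^{r(r+1)/2}$,*

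$$\mathrm{er}_D^\ell[\mathrm{pred}_{\epsilon,\eta}\circ\mathbf f]\le(1+\epsilon)\,\mathrm{er}_D^{\ell,*}+6\sqrt{H_r\,\mathrm{reg}_D^{\psi^*}[\mathbf f]}+\eta.$$

*Moreover, $(\psi^*,\mathrm{pred}_{\epsilon,\eta})$ is calibrated over the set of $\mathbf p$ for which every suboptimal $\sigma$ has $R_{\mathbf p}(\sigma)>(1+\epsilon)R_{\mathbf p}^*+\eta$.*

*Proof.* Fix $\mathbf p$ and let $\mathbf u^{\mathbf p}=\mathbf E_{\mathbf p}[\boldsymbol\alpha_Y]$. This is the mean vector of a moment system, so

$$\Delta:=\|\mathbf u(E)-\mathbf u^{\mathbf p}\|\le2\|\mathbf u-\mathbf u^{\mathbf p}\|+\frac{\eta}{3\sqrt{H_r}}.$$

By Cauchy–Schwarz, $|C(\sigma)-R_{\mathbf p}(\sigma)|\le\sqrt{H_r}\,\Delta$ for all $\sigma$. Theorem 4 gives

$$R_{\mathbf p}(\mathrm{pred}_{\epsilon,\eta}(\mathbf u))\le(1+\epsilon)R_{\mathbf p}^*+3\sqrt{H_r}\,\Delta\le(1+\epsilon)R_{\mathbf p}^*+6\sqrt{H_r}\,\|\mathbf u-\mathbf u^{\mathbf p}\|+\eta.$$

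The conditional $\psi^*$-regret of $\mathbf u$ equals $\|\mathbf u-\mathbf u^{\mathbf p}\|^2$. Since there are finitely many rankings, the calibration claim follows. Integrating over $\mathcal X$ and applying Jensen's inequality gives the bound. $\square$

The sets in Theorem 9 increase to the whole simplex as $\epsilon,\eta\to0$. With $n\ge3$ training examples, one may take $\epsilon=(\ln n)^{-1/10}$ and $\eta=1/n$. Prediction then takes time polynomial in $r$ and $n$ jointly, and every $\psi^*$-consistent learner becomes consistent for MAP. The error contributed by the prediction step does not depend on $r$.

## 5 A Surrogate with Linear Regret Transfer

Because the error in Theorem 4 is relative, it combines well with a logarithmic surrogate. This removes both the square root and the factor $H_r$ from Theorem 9. Logarithmic losses are used in a similar way for small-loss bounds in [20].

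For $i\ne j$, let $\gamma_{ij}(\mathbf y)=(1-y_i)y_j/|\mathbf y|$. Define the convex, nonnegative, $r(r-1)$-dimensional surrogate

$$\psi^{\log}(\mathbf y,\mathbf v)=\sum_{i\ne j}\big(v_{ij}^2-2\gamma_{ij}(\mathbf y)\ln v_{ij}\big),$$

with value $\infty$ unless all $v_{ij}>0$.

For a moment system, let $c_{ij}(E)=\sum_mE_m[(1-y_i)y_j]/m\ge0$. On a positive input $\mathbf v$, the mapping $\mathrm{pred}^{\log}_{\epsilon,\eta}$ minimizes $\|\sqrt{\mathbf c(E)}-\mathbf v\|^2$ to within $\epsilon\eta/24$, and then runs Algorithm 1. Square roots are taken entrywise, and this objective is convex in $E$. On other inputs the mapping is arbitrary.

**Theorem 10.** *For every distribution $D$ and every measurable $\mathbf f:\mathcal X\to\mathbb R^{r(r-1)}$,*

$$\mathrm{er}_D^\ell[\mathrm{pred}^{\log}_{\epsilon,\eta}\circ\mathbf f]\le(1+3\epsilon)\,\mathrm{er}_D^{\ell,*}+\frac{48}\epsilon\,\mathrm{reg}_D^{\psi^{\log}}[\mathbf f]+\eta.$$

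*Proof.* Fix $\mathbf p$, let $\mathbf c^{\mathbf p}=\mathbf E_{\mathbf p}[\boldsymbol\gamma(Y)]$, and let $\varrho$ be the conditional regret of a positive vector $\mathbf v$. A coordinate with mean $c>0$ contributes

$$v^2-c-2c\ln(v/\sqrt c)\ \ge\ (v-\sqrt c)^2$$

to $\varrho$, by $\ln x\le x-1$. A coordinate with mean zero contributes $v^2$. Hence $\|\mathbf v-\sqrt{\mathbf c^{\mathbf p}}\|^2\le\varrho$. It follows that $\Delta:=\|\sqrt{\mathbf c(E)}-\sqrt{\mathbf c^{\mathbf p}}\|$ satisfies $\Delta^2\le4\varrho+\epsilon\eta/12$.

Using $E_m[1]=\sum_jE_m[y_j]/m$ and (M3), we can write

$$C(\sigma)=\sum_{i,j:\ \sigma(i)<\sigma(j)}\frac{c_{ij}(E)}{\sigma(j)}.$$

The same formula gives $R_{\mathbf p}$ in terms of $\mathbf c^{\mathbf p}$. The triangle inequality therefore yields $|\sqrt{C(\sigma)}-\sqrt{R_{\mathbf p}(\sigma)}|\le\Delta$ for all $\sigma$. By Theorem 4, the output $\hat\sigma$ satisfies

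$$\sqrt{R_{\mathbf p}(\hat\sigma)}\le\sqrt{(1+\epsilon)R_{\mathbf p}^*}+(1+\sqrt2)\Delta.$$

Squaring and using $(x+x')^2\le(1+\epsilon)x^2+2x'^2/\epsilon$ gives $R_{\mathbf p}(\hat\sigma)\le(1+3\epsilon)R_{\mathbf p}^*+12\Delta^2/\epsilon$. Substitute the bound on $\Delta^2$ and integrate over $\mathcal X$. $\square$

## 6 Efficient Prediction for Graded Average Precision

Graded average precision [17] extends MAP to nonzero labels $\mathbf y\in\{0,\dots,s\}^r$. It uses threshold weights $g_1,\dots,g_s>0$. With $\mathbf y^{(a)}=(\mathbf 1(y_i\ge a))_i$, its loss can be written as

$$\ell_{\mathrm{GAP}}(\mathbf y,\sigma)=\sum_{a:\ \mathbf y^{(a)}\ne\mathbf 0}\lambda_a(\mathbf y)\,\ell(\mathbf y^{(a)},\sigma),\qquad\lambda_a(\mathbf y)=\frac{g_a|\mathbf y^{(a)}|}{\sum_{a'}g_{a'}|\mathbf y^{(a')}|}.$$

**Corollary 11.** *Theorems 9 and 10 hold for $\ell_{\mathrm{GAP}}$, with the same prediction mappings, when the surrogates use the targets $\sum_a\lambda_a(\mathbf y)\boldsymbol\alpha_{\mathbf y^{(a)}}$ and $\sum_a\lambda_a(\mathbf y)\boldsymbol\gamma(\mathbf y^{(a)})$, respectively.*

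*Proof.* Replace a graded label $\mathbf y$ by the binary label $\mathbf y^{(a)}$ with probability $\lambda_a(\mathbf y)$. This preserves the risk of every ranking and the surrogate regret of every vector. $\square$

## 7 Limits on the Dependence on the Accuracy

The following quantitative form of the NP-hardness result of [5] shows that Theorem 4 cannot be improved to a fully polynomial scheme.

**Theorem 12.** *Given a distribution $\mathbf p$ as a list, it is NP-hard to find $\sigma$ with $R_{\mathbf p}(\sigma)\le(1+\epsilon)R^*_{\mathbf p}$, where $\epsilon$ is inverse polynomial in $r$.*

*Proof.* Min-sum vertex cover asks for an ordering $\pi$ of the $n$ vertices of a graph that minimizes $\sum_{\text{edges }ij}\min(\pi(i),\pi(j))$. This problem is NP-hard [18]. Reversing the ordering, it is equivalent to maximizing the integer

$$A(\pi)=\sum_{\text{edges }ij}\max(\pi(i),\pi(j)).$$

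Assume $n\ge2$. Take as documents the $n$ vertices and $N=n^4$ *anchors*. Identify labels with their sets of relevant documents, and give them the following weights:

- weight $2$ for each non-edge $\{i,j\}$;
- weight $n$ minus the number of non-edges at $i$, for each vertex singleton $\{i\}$;
- weight $2n$ for each anchor singleton.

The total weight is at most $3nN$. The weighted sum of average precisions is

$$\Phi(\sigma)=\sum_{\text{anchors }i}\frac{2n}{\sigma(i)}+\sum_{\text{vertices }i}\frac n{\sigma(i)}+\sum_{\text{non-edges }ij}\frac1{\max(\sigma(i),\sigma(j))}.$$

Moving an anchor above a vertex that immediately precedes it increases $\Phi$. We may thus move all anchors to the top, keeping the ordering $\pi$ of the vertices. Then $\Phi$ equals a constant minus $\sum_{\text{edges}}1/(N+\max(\pi(i),\pi(j)))$. Since

$$0\le\frac1{N+a}-\frac1N+\frac a{N^2}\le\frac{n^2}{N^3}\qquad(a\in[n]),$$

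we get $N^2\Phi=\text{const}+A(\pi)-\theta(\pi)$, with $0\le\theta(\pi)\le1/2$.

Let $\mathbf p$ be proportional to the weights. Any ranking whose vertex ordering does not maximize $A$ has regret at least $1/(6nN^3)=1/(6n^{13})$. As $R_{\mathbf p}^*\le1$, accuracy $\epsilon=1/(7n^{13})$ suffices to maximize $A$. $\square$

Under the exponential time hypothesis, a factor $2^{(1/\epsilon)^{\Omega(1)}}$ in Theorem 4 is therefore necessary.

The pairwise disagreement loss, which [1] treats alongside MAP, behaves differently. Its prediction problem contains minimum feedback arc set, which has no constant-factor approximation under the unique games conjecture [19].

## 8 Conclusion

The MAP loss can be minimized to any fixed relative accuracy in polynomial time, for every distribution, using only the statistics estimated by the least-squares surrogate of [1]. The factor $2^{O(\epsilon^{-10})}$ makes Algorithm 1 a theoretical result, although its initialization is a single assignment problem and is already within a factor of two. The best exponent of $1/\epsilon$ remains to be determined.

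## References

[1] H. G. Ramaswamy, S. Agarwal, A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NIPS*, 2013.

[2] C. Calauzènes, N. Usunier, P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NIPS*, 2012.

[3] H. G. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[4] C. Calauzènes, N. Usunier. On ranking via sorting by estimated expected utility. *NeurIPS*, 2020.

[5] B. Luo, W. Nie, C.-W. Ma. How feedback granularity shapes sample thresholds for average precision. arXiv:2612.24073, 2026.

[6] C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. *NIPS*, 2016.

[7] A. Nowak-Vila, F. Bach, A. Rudi. Sharp analysis of learning with discrete losses. *AISTATS*, 2019.

[8] S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 2002.

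[9] C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.

[10] C. Mathieu, S. Mauras. How to aggregate top-lists: approximation algorithms via scores and average ranks. *SODA*, 2020.

[11] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.

[12] A. L. Yuille, A. Rangarajan. The concave-convex procedure. *Neural Computation*, 2003.

[13] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM*, 1985.

[14] N. H. Mustafa, S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 2010.

[15] L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1991.

[16] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

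[17] S. E. Robertson, E. Kanoulas, E. Yilmaz. Extending average precision to graded relevance judgments. *SIGIR*, 2010.

[18] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

[19] V. Guruswami, R. Manokaran, P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. *FOCS*, 2008.

[20] D. J. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

[21] B. Chor, O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 1989.

## Appendix

### Proof of Lemma 6

*Proof.* Fix $m$, write $e_k=e_k^\rho$, and let $L_m=\sum_kw_{mk}E_m[e_k]$. Both claims follow by summing the bounds below over $m$.

(a) If $2m\ge r$, then $e_{2m}=0$ on $\mathcal Y_m$. Otherwise, note that $e_k$ is nonincreasing for $k\ge m$, and $\sum_{k=m}^{2m-1}w_{mk}=1/(4m)$. In both cases, $E_m[e_{2m}]/m\le4L_m$.

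(b) First consider $k>m/\delta$. Then $e_k\le m$ and $e_k\le e_{2m}$, so (1) gives

$$\sum_{k>m/\delta}q_{mk}E_m[e_k^2]\le E_m[e_{2m}]\sum_{k>m/\delta}\frac1{2k(k+1)}\le\frac{\delta E_m[e_{2m}]}{2m}\le2\delta L_m.$$

Next consider $k<m/K$, and let $\kappa$ be the largest such $k$, if there is one. Put $x_a=1-y_{\rho^{-1}(a)}$, so that $e_k=\sum_{a\le k}x_a$ for $k\le m$. Since $E_m[x_ax_{a'}]\le E_m[x_a]$, we have $E_m[e_k^2]\le\sum_{a\le k}(2a-1)E_m[x_a]$. Since $\sum_{k\ge a}q_{mk}\le1/(2ma)$, it follows that

$$\sum_{k\le\kappa}q_{mk}E_m[e_k^2]\le\frac{E_m[e_\kappa]}m.$$

On the other hand, $e_k\ge e_\kappa$ for $\kappa\le k\le m$. Therefore

$$L_m\ge\frac{E_m[e_\kappa]}{2m}\sum_{k=\kappa}^m\frac1{k+1}\ge\frac{E_m[e_\kappa]}{2m}\ln\frac K2\ge\frac{E_m[e_\kappa]}{4\delta m}.$$

These levels thus contribute at most $4\delta L_m$. $\square$

### Proof of Lemma 7

*Proof.* The *cycles* of a ranking $\tau$ are the orbits of $\sigma^{-1}\circ\tau$ on the documents. The documents of a cycle occupy the same set of positions under $\sigma$ and under $\tau$. Following $\tau$ on some cycles and $\sigma$ on the others therefore always gives a ranking. The difficulty is that one cycle may change many documents at many scales. We first cut such cycles at small cost.

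**Cutting the cycles.** Let $\tau^*$ be an optimal ranking. For each block $B$, define the *class*

$$\Gamma_B=\{i:\tau^*(i)\in B,\ \sigma(i)>(1+\delta^2)\bar b\}.$$

The classes are disjoint. Among the rankings obtained from $\tau^*$ by permuting positions within each class, let $\tau$ have the most cycles. Then each cycle contains at most one document from each class. Otherwise, exchanging the positions of two such documents would split the cycle in two.

We bound $C(\tau)-C(\tau^*)$. For $k\in B$, the sets $T_k^\tau$ and $T_k^{\tau^*}$ differ only within $\Gamma_B$, and they agree when $k=\bar b$. Suppose $\Gamma_B\ne\emptyset$, and let $I_B$ be the set of integers in $[\bar b,(1+\delta^2)\bar b]$. Then $I_B\subseteq[r]$ and $|I_B|>\delta^2\bar b$. For $k\in B$ and $k'\in I_B$, we have

$$\Gamma_B\subseteq X_{k'}^{\tau^*},\qquad w_{mk}\le4w_{mk'},\qquad|e_k^\tau-e_k^{\tau^*}|\le\sum_{i\in\Gamma_B}\bar\phi_{ik'}\ \text{ on }\mathcal Y_m.$$

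The second relation holds because $k\le k'\le2k$. The third holds because the difference is a signed sum of some of the $y_i$ with $i\in\Gamma_B$, and the signs sum to zero.

By Lemma 5 and (1), the pair $(m,k)$ contributes to $C(\tau)-C(\tau^*)$ the amount

$$q_{mk}E_m\big[(e_k^\tau-e_k^{\tau^*})(2\mu+1-e_k^\tau-e_k^{\tau^*})\big]\le12\,w_{mk'}\sum_{i\in\Gamma_B}E_m[\bar\phi_{ik'}],$$

since the second factor lies in $[1,3\mu]$. Average this bound over $k'\in I_B$, and sum it over the $\bar b-b<\delta|I_B|$ levels $k\in B\setminus\{\bar b\}$. Then sum over $B$ and $m$. By the disjointness of the classes and (2),

$$C(\tau)-C^*\le12\delta\sum_{m,k'}w_{mk'}\sum_{i\in X_{k'}^{\tau^*}}E_m[\bar\phi_{ik'}]\le12\delta\big(L(\sigma)+L(\tau^*)\big)\le24\delta\,C(\sigma).$$

In particular, $F_k:=e_k^\sigma+e_k^\tau$ satisfies

$$\sum_{m,k}w_{mk}E_m[F_k]\le C(\sigma)+C(\tau)\le5C(\sigma).\tag{6}$$

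**Assigning cycles to windows.** Number the blocks $1,2,\dots$, and draw a residue modulo $\delta^{-6}$ uniformly at random. Start a new window at block 1 and at each block whose number has this residue. Assign each cycle to the window containing its smallest position. Let $\rho_W$ follow $\tau$ on the cycles assigned to $W$, and $\sigma$ elsewhere. Claim (a) is immediate.

Fix a level $k$, and let $W$ be its window. Put $N_k=|X_k^\tau\setminus X_k^{\rho_W}|\le 2k$. Cycles assigned to later windows do not cross $k$, so $N_k$ counts only documents on cycles assigned to earlier windows. In particular, $N_k=0$ if $W$ is the first window.

Otherwise, let $a$ be the first position of $W$, and let $d$ be the number of blocks of $W$ preceding the block of $k$. Then $a\le k(1+\delta^3)^{-d}$. Fewer than $a$ cycles are assigned to earlier windows. On each of them, equally many documents cross $k$ in the two directions. Consider their documents with $\tau(i)\le k<\sigma(i)$.

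- Those belonging to no class have $k<\sigma(i)\le(1+\delta^2)(1+\delta^3)k$. There are at most $2\delta^2k$ of them.
- Fewer than $a$ have $\tau(i)<a$.
- The others belong to the classes of the first $d+1$ blocks of $W$. Each cycle meets each class at most once, so there are fewer than $a(d+1)$ of them.

Consequently,

$$N_k\le4\delta^2k+2(d+2)(1+\delta^3)^{-d}k.$$

This is $O(\delta^2k)$ when $d\ge\delta^{-4}$. The probability that $W$ is not the first window and $d<\delta^{-4}$ is at most $\delta^2$. Hence $\mathbf E[N_k]=O(\delta^2k)$.

By (2), $|D_k^\tau-D_k|\le N_k$ and $|D_k^\tau+D_k|\le2F_k$ on $\mathcal Y_m$. So (1) gives

$$E_m[(D_k^\tau)^2-D_k^2]\le2N_kE_m[F_k].$$

For a near pair, $\delta k\le\mu$, and so $\mathbf E[N_k]=O(\delta\mu)$. By (6), the sum in claim (b) has expectation at most $O(\delta)C(\sigma)$. Some residue achieves this bound. $\square$

### Proof of Lemma 8

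*Proof.* Draw the seed uniformly at random. We choose a guess for each block and bound the expected error.

**The guess.** Fix a block $B$ in the window $W$. Write $X_k=X_k^{\rho_W}$, $Q=Q_B$, $\Omega=\Omega_B$ and $\pi=\pi_B$. Let $Z=\bigcap_{k\in B}X_k$, so that $|Z|\le2b$. For $i\in Z$, the sign $\xi_i$ is the same at all levels of $B$.

For $k\in B$, a document in $X_k\setminus Z$ has its position under $\sigma$ or under $\rho_W$ in $(b,\bar b]$. Hence $|X_k\setminus Z|\le2\delta^3k$. Also, $X_k\subseteq X_k^\tau$, so (2) gives $\sum_{i\in X_k}\bar\phi_{ik}\le F_k$.

For a near pair $(m,k)$ with $k\in B$, define

$$\phi'_{ik}=y_i\mathbf 1(i\in Q)-\mathbf 1(m>k),\qquad V=\sum_{i\in Z\setminus Q}y_i,\qquad\widehat G_{mk}=\frac1\pi\sum_{i\in Z\cap\Omega}\xi_i\phi'_{ik}.$$

The family $\widehat G$ arises from the guess $J=Z\cap\Omega\cap Q$, $\zeta_i=\xi_i$, $z=\sum_{i\in Z\cap\Omega}\xi_i$. This guess is allowed provided that $|Z\cap\Omega|\le4\delta^{-3}$ and $|Q\cap\Omega|\le10K\delta^{-3}$. By (5) and Markov's inequality, each condition fails with probability at most $\delta$. We use this guess when both conditions hold, and the empty guess otherwise.

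**The error at one level.** We have

$$D_k-\widehat G_{mk}=\sum_{i\in X_k\setminus Z}\xi_i\phi_{ik}+\sum_{i\in Z\setminus Q}\xi_iy_i+\sum_{i\in Z}\Big(1-\frac{\mathbf 1(i\in\Omega)}\pi\Big)\xi_i\phi'_{ik}.$$

Call the three sums $A_1,A_2,A_3$. By (1),

$$E_m[A_1^2]\le2\delta^3k\,E_m[F_k],\qquad E_m[A_2^2]\le2k\,E_m[V].$$

For $i\in Q$, (M3) gives $E_m[\phi_{ik}'^{\,2}]=E_m[\bar\phi_{ik}]$. For $i\notin Q$, we have $\phi_{ik}'^{\,2}=\mathbf 1(m>k)\le\bar\phi_{ik}+y_i$. Pairwise independence and (5) therefore give

$$\mathbf E\,E_m[A_3^2]=\frac{1-\pi}\pi\sum_{i\in Z}E_m[\phi_{ik}'^{\,2}]\le\delta^2k\,E_m[F_k+V].$$

By (M2), $E_m[(A_1+A_2+A_3)^2]\le3\sum_jE_m[A_j^2]$. When we fall back on the empty guess, which happens with probability at most $2\delta$, the error is $E_m[D_k^2]\le\mu E_m[F_k]$, by (1). Combining these bounds with $\delta k\le\mu$, we obtain

$$\mathbf E\,E_m[(D_k-G_{mk})^2]\le O(\delta\mu)\,E_m[F_k]+O(k)\,E_m[V].\tag{7}$$

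**Summation.** Multiply (7) by $q_{mk}$ and sum over all near pairs. By (6), the first term totals $O(\delta)C(\sigma)$.

For the second term, note that $q_{mk}k=1/(2m(k+1))$, and that $m\in M_B$ whenever $(m,k)$ is near and $k\in B$. Put

$$\Sigma_B=\sum_{m\in M_B}\frac{E_m[e_{2m}^\sigma]}m.$$

Since $2m\le4Kb$ for $m\in M_B$, the documents outside the first $4Kb$ positions of $\sigma$ have total score at most $\Sigma_B$. Each document outside the pool therefore has score at most $\Sigma_B/(Kb)$. As $|Z|\le2b$,

$$\sum_{m\in M_B}\frac{E_m[V]}m\le\frac{2\Sigma_B}K.$$

For fixed $m$, the blocks with $m\in M_B$ lie within $[m/(2K),\,2m/\delta]$. Over this range, $\sum_k1/(k+1)=O(1/\delta)$. By Lemma 6(a), the second term thus totals at most

$$O\Big(\frac1{\delta K}\Big)\sum_m\frac{E_m[e_{2m}^\sigma]}m\le O\Big(\frac1{\delta K}\Big)L(\sigma)\le O(\delta)\,C(\sigma),$$

where the last step uses $K=2^{1/\delta}$. Some seed achieves the resulting bound. $\square$

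### Computing the moment systems of Sections 4 and 5

The convex hull of $\mathcal Y_m$ is $\{\mathbf y\in[0,1]^r:|\mathbf y|=m\}$. By Farkas' lemma, (M1) is therefore equivalent to the following $O(r^2)$ linear constraints:

- $E_m[(|\mathbf y|-m)f]=0$ for $f\in\{1,y_1,\dots,y_r\}$;
- $E_m[fg]\ge0$ for $f,g\in\{y_i,\,1-y_i:i\in[r]\}$.

Condition (M2) says that an $(r+1)\times(r+1)$ matrix is positive semidefinite, and (M3) is linear. All moments lie in $[0,1]$.

The uniform distribution on $\mathcal Y$ gives a point in the relative interior of this convex set, because every inequality that is tight there is tight on the whole set. For squares, this follows from (M1). The products that vanish on $\mathcal Y_m$ are $y_i(1-y_i)$, the products $y_iy_j$ with $i\ne j$ when $m=1$, the products $(1-y_i)(1-y_j)$ with $i\ne j$ when $m=r-1$, and the multiples of $1-y_i$ when $m=r$. The constraints force $E_m$ to vanish on each of them.

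This interior point has rational coordinates of polynomial length, so the set contains a relative ball of radius $2^{-\mathrm{poly}(r)}$ around it. The ellipsoid method [16] then minimizes either convex objective to any prescribed tolerance and returns a feasible rational point. Its running time is polynomial in the input length and in the logarithm of the inverse tolerance. A real input vector is first rounded to a rational one, and the rounding error is included in the tolerance.
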